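\documentclass[12pt]{article}
\usepackage{amsfonts, amsthm, amssymb, amsmath, hyperref}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ep}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{The Cost of Noise in the Quantum Kernel Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantum kernel method fits a function that is linear in a quantum state encoding the input. Suppose that these states are available only after depolarizing noise of strength $p$. For $N$ training points and constant regularization, Beigi's theorem uses order $N^3\log N$ SWAP-tests, and its generalization bound exceeds the noiseless one by a factor $1/(1-p)$. We show that the noiseless bound can be attained for every $p<1$, and we determine what this costs. In the worst case over feature states, pure or mixed, of dimension at least $\sqrt N$, the optimal number of noisy copies is
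$$\frac{N^2}{1-p}+\frac{N^{3/2}}{(1-p)^2}$$
up to logarithmic factors. Thus, down to $1-p=N^{-1/2}$, depolarizing noise costs about as much as losing each copy with probability $p$. In contrast, SWAP-tests on fresh pairs require order $N^3/(1-p)^4$ copies.
\end{abstract}

\section{Introduction}

In the quantum kernel method~\cite{SK19,Hav19}, an input $x$ is represented by a $D$-dimensional density matrix $\rho_x$. We wish to learn $f(x)=\tr(\rho_xO)$, for an unknown observable with $\|O\|\le1$, from independent samples $x_1,\dots,x_N$ and their labels $y_i=f(x_i)$. A Hermitian matrix $\Theta$ defines the hypothesis $h_\Theta(x)$, which is $\tr(\rho_x\Theta)$ clipped to $[-1,1]$. Write $\bfy=(y_1,\dots,y_N)^T$ and $K_{ij}=\tr(\rho_{x_i}\rho_{x_j})$, and let $\|\cdot\|_2$ be the Hilbert--Schmidt norm. Ridge regression with parameter $\lambda>0$ has optimal value
\begin{equation}\label{eq:ridge}
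\min_\Theta\Big\{L(\Theta)+\frac\lambda N\|\Theta\|_2^2\Big\}=\frac{\lambda\,\bfy^T(K+\lambda I)^{-1}\bfy}{N},
\end{equation}
where $L(\Theta)=\frac1N\sum_i(\tr(\rho_{x_i}\Theta)-y_i)^2$. Put
$$\lambda'=\max\{1,\lambda\},\qquad \Delta_\lambda=\sqrt{\frac{\lambda'\,\bfy^T(K+\lambda I)^{-1}\bfy}{N}}.$$
When $K$ is known exactly, the result of Huang et al.~\cite{Huang21}, in the form given in~\cite{Beigi}, bounds $\E_x|h(x)-f(x)|$ by $\cO(\Delta_\lambda+\sqrt{\log(1/\delta)/N})$ with probability $1-\delta$.

A noisy device supplies instead finitely many copies of the states
\begin{equation}\label{eq:noise}
\tilde\rho_x=(1-p)\rho_x+p\,I/D,\qquad 0\le p<1 .
\end{equation}
Improving on Wang et al.~\cite{Wang21}, Beigi gave the following guarantee for this situation.

\begin{theorem}\label{thm:old}\emph{\cite{Beigi}}
With $8N\lambda^{-2}\log(2N/\delta)$ SWAP-tests on each pair $\tilde\rho_{x_i},\tilde\rho_{x_j}$, one can find $h$ such that, with probability at least $1-\delta$,
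$$\E_x|h(x)-f(x)|\le\cO\bigg(\frac{\Delta_\lambda}{1-p}+\sqrt{\frac{\log(1/\delta)}N}\bigg).$$
\end{theorem}

\section{Our contribution}

Theorem~\ref{thm:old} consumes more than $N^3/\lambda^2$ copies, and its bound becomes trivial once $1-p\le\Delta_\lambda$, however many tests are made. We remove $p$ from the error bound and find the best possible dependence of the number of copies on $p$. As in~\cite{Beigi}, noise affects the preparation of the states, and later operations are ideal. Unlike~\cite{Beigi}, we store copies and measure them jointly. The resource we count is the number of copies.

\begin{theorem}\label{thm:main}
Let $\lambda>0$, $0<\delta\le1/2$ and $0\le p<1$ be given, and let $n=\max\{1,N/\lambda'\}$. There is an algorithm that, for any encoding $x\mapsto\rho_x$, uses a total of
\begin{equation}\label{eq:cost}
\cO\bigg(\Big(\frac{n^2}{1-p}+\frac{n^{3/2}+n^2/D}{(1-p)^2}\Big)\log^5\frac{2N}{(1-p)\delta}\bigg)
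\end{equation}
copies of the states $\tilde\rho_{x_i}$ and outputs the classical coefficients of a matrix $\Theta=\sum_i\alpha_i\rho_{x_i}$ such that, with probability at least $1-\delta$, the function $h=h_\Theta$ satisfies
\begin{equation}\label{eq:main}
\E_x|h(x)-f(x)|\le C_*\bigg(\Delta_\lambda+\sqrt{\frac{\log(1/\delta)}N}\bigg).
\end{equation}
Here $C_*$ is an absolute constant. At a new point $x$, the value $h(x)$ can be estimated with root mean square error of the order of~\eqref{eq:main} from at most~\eqref{eq:cost} copies of $\tilde\rho_x$ and the $\tilde\rho_{x_i}$.
\end{theorem}

If $p$ is unknown, the same algorithm attains the error bound of Theorem~\ref{thm:old} with $\cO(n^2\log^5(2N/\delta))$ copies. This case and other noise channels are treated in Remark~\ref{rem:general}.

For the converse, a \emph{learner} knows $p$ and the training data, requests copies of the $\tilde\rho_{x_i}$ adaptively, processes them in any way, and produces a classical output. It has no other information about the encoding during training. Its prediction $h(x)$ may depend on that output, on $x$, on an exact description of $\rho_x$, and on the exact values $\tr(\rho_x\rho_{x_i})$.

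\begin{theorem}\label{thm:lower}
For every $C_*\ge1$ there are $c,n_0>0$ with the following property. Let $\lambda\ge1$, $n=N/\lambda\ge n_0$, $D\ge\sqrt n$ and $0\le p<1$. If a learner uses at most $M$ copies and achieves~\eqref{eq:main} with $\delta=1/10$ for all distributions, encodings and observables, then
$$M\ge c\,\Big(\frac{n^2}{1-p}+\frac{n^2}{D(1-p)^2}\Big).$$
If it only performs SWAP-tests on fresh pairs of copies, then $M\ge c\,n^3/(1-p)^4$.
\end{theorem}

Taking $D=\lceil\sqrt n\,\rceil$ in Theorem~\ref{thm:lower}, we see that the worst-case cost over $D\ge\sqrt n$ is
$$\frac{n^2}{1-p}+\frac{n^{3/2}}{(1-p)^2}$$
up to logarithmic factors. When $1-p\ge n^{-1/2}$, the bounds match in each dimension $D\ge\sqrt n$ separately. The overhead due to noise is then $(1-p)^{-1}$, the same as if each copy were lost with probability $p$ and the losses were announced. We do not claim that~\eqref{eq:cost} is optimal for $D\ll\sqrt n$, or for a fixed $D\gg\sqrt n$ when $1-p\ll n^{-1/2}$.

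The other training bounds that we know of estimate kernel entries separately. For support vector machines, with different accuracy criteria, they use $\cO(N^{4.67})$~\cite{Gen24} and $\cO(N^4\log N)$~\cite{Anai26} shots. Gil-Fuster et al.~\cite{GF26} find the optimal cost of evaluating a trained model given noiseless coherent circuits, and leave mixed states and training open.

Our algorithm is stochastic gradient descent in which the current matrix $\Theta$ is stored as a collection of noisy copies and measured weakly many times. Several ingredients are known. The averaged swap observable and its variance appear in~\cite{BOW19}; see also~\cite{Fan20}. Gentle reuse of copies in training appears in~\cite{Abbas23}. Measuring damage by a number of excitations is due to Chen, O'Donnell, Pelecanos and Wright~\cite{COPW26}, following Pickl~\cite{Pickl11}. We also use the potential argument of~\cite{CLW96}, comparison with earlier iterates over shrinking phases~\cite{SZ13,JNN19}, and multilevel Monte Carlo~\cite{Giles08}. The new steps are damage estimates for swap observables with the right dependence on $p$, and a proof that gradient descent corrects this damage as it learns.

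\section{Proof of Theorem~\ref{thm:main}}

We may assume $\lambda\ge1$, since $\Delta_1\le\Delta_\lambda$ for $\lambda<1$. Round $n$ up to a power of two, so that $N/\lambda\le n=2^J\le2N$, and set
$$s=1-p,\qquad\kappa=s+1/D+1/\sqrt n .$$
Then $\|\tilde\rho_x\|\le\kappa\le3$ and $n\kappa^2\ge1$. Apart from the logarithm, \eqref{eq:cost} is of order $n^2\kappa/s^2$.

\paragraph{The algorithm.}
A \emph{list} is an expression $\Theta=\sum_t\alpha_t\rho_{x_{i_t}}$ with at most $2n$ terms, repetitions allowed. We write $\|\alpha\|$ for the Euclidean norm of its coefficients. To \emph{load} it with precision $m$, prepare $k=\lceil m\kappa/s^2\rceil$ copies of $\tilde\rho_{x_{i_t}}$ for each $t$, and give each of these registers $a$ the weight $c_a=\alpha_t/(sk)$. If $\tau_a$ denotes the state in which $a$ was prepared, then
\begin{equation}\label{eq:weights}
\sum_ac_a^2\le\frac{\|\alpha\|^2}{m\kappa},\qquad \max_a|c_a|\le\frac{\|\alpha\|}m,\qquad \sum_ac_a\Big(\tau_a-\frac ID\Big)=\Theta-\frac{\tr\Theta}DI .
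\end{equation}
For lists $\Theta,\Theta'$ loaded on disjoint sets of registers, indexed by $a$ and $b$, define
\begin{equation}\label{eq:A}
A=\sum_{a,b}c_ac_b\Big(S_{ab}-\frac1D\Big)+\frac{\tr\Theta\,\tr\Theta'}D,
\end{equation}
where $S_{ab}$ is the swap. On fresh copies, $A$ has mean $\tr(\Theta\Theta')$.

For a target accuracy $\ep>0$ let
$$B=\ep\sqrt{C_0n},\qquad u=C_1\log(2n/s),\qquad m=\lceil C_0nu\rceil,\qquad \mu=\frac{B^2}{m\ep}.$$
Below, $C$ denotes absolute constants that do not depend on $C_0,C_1$. We take $C_0$ large, and then $C_1$ so large that $u\ge4J+4$ and $e^u\ge V^{14}$, where $V=(2n+1)k$ bounds the number of registers in use. Note that
\begin{equation}\label{eq:par}
B/m\le\mu\le\ep/u,\qquad n\mu^2\le B^2,\qquad B^2/m\le\ep^2 .
\end{equation}

Start with the empty list. For $j=0,\dots,J$, run the following \emph{epoch} with $T=n/2^j$, and with $\eta=1/4$ if $j=0$ and $\eta=1/u$ otherwise. All loading is with precision $m$.
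\begin{enumerate}
\item Discard all registers and load the current list $\Theta$. Call these registers the \emph{memory}.
\item Draw a uniform number from $\{0,\dots,T-1\}$ and repeat the next step that many times.
\item Draw $i\in\{1,\dots,N\}$ uniformly and load $\Theta'=\rho_{x_i}$, called the \emph{probe}. Measure memory and probe with the Kraus operators
$$M_z=(2\pi\ep^2)^{-1/4}e^{-(z-A)^2/4\ep^2},\qquad z\in\mathbb R.$$
Discard the probe. Append the term $\eta(y_i-z)\rho_{x_i}$ to the list, and load this term into the memory.
\end{enumerate}
This uses $\cO((J+1)nk)=\cO(n^2\kappa s^{-2}u^2)$ copies.

\begin{proposition}\label{prop}
If $\ep\ge\Delta_\lambda$, then with probability at least $1/2$ the final list satisfies $\|\alpha\|\le B$, $\|\Theta\|_2\le B$ and $L(\Theta)\le C\ep^2$.
\end{proposition}

We first prove the proposition and then explain how to choose $\ep$.

\paragraph{Excitations.}
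For the analysis, purify each register $v$ to a vector $\Omega_v$ using its own reference system. Put $P_v=|\Omega_v\rangle\langle\Omega_v|$ and $Q_v=I-P_v$. The number of \emph{excitations} is $\cN=\sum_vQ_v$, summed over the memory and the current probe. Discarded probes are kept as an environment, so that the state given the measurement record is a vector. We write $F^{(v)}$ for a matrix $F$ acting on register $v$. For Hermitian $F$ and $a\ne v$,
\begin{equation}\label{eq:basic}
\|F^{(v)}P_v\|\le\sqrt\kappa\,\|F\|_2,\qquad P_aS_{av}P_a=\tau_a^{(v)}P_a,\qquad \|P_aS_{av}P_v\|\le\kappa .
\end{equation}
These follow by writing $\Omega_v=\sum_i\tau_v^{1/2}|i\rangle\otimes|i\rangle$. The first norm equals $\tr(\tau_vF^2)^{1/2}$, and the last equals $\|\tau_a^{1/2}\tau_v^{1/2}\|$.

Call real weights $(c_a)$ \emph{$\beta$-bounded} if
$$\sum_ac_a^2\le\frac{\beta^2}{m\kappa},\qquad\max_a|c_a|\le\frac\beta m,\qquad\Big\|\sum_ac_a(\tau_a-I/D)\Big\|_2\le\beta .$$
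In that case $(c_a^2)$ is $(\beta^2/m)$-bounded, because $\|\tau_a-I/D\|_2\le s\le\kappa$. The factor $\sqrt\kappa$ in the next lemma is what gives the optimal dependence on the noise.

\begin{lemma}\label{lem:star}
Let $(c_a)$ be $\beta$-bounded and let $v$ be a further register. Put
$$Y=\sum_ac_a(S_{av}-1/D),\qquad Y^+=\sum_ac_aQ_aS_{av}P_a,\qquad Y^-=(Y^+)^\dagger .$$
If $\psi$ has at most $2m$ excitations among the registers $a$, then
$$\|Z\psi\|\le C\beta\big(\sqrt\kappa\,\|\psi\|+\|Q_v\psi\|\big)\qquad\text{for }Z\in\{Y,Y^+,Y^-\}.$$
\end{lemma}

\begin{proof}
Let $(R,r)$ be $(I,1)$ or $(P_v,\kappa)$. Splitting $\psi=P_v\psi+Q_v\psi$, it suffices to show $\|Z\psi\|^2\le C\beta^2r$ for unit vectors with $R\psi=\psi$. In both cases $\|RS_{av}R\|\le r$ and $1/(m\kappa)\le r$. By~\eqref{eq:basic},
$$Y=\sum_ac_a(\tau_a-I/D)^{(v)}+Y^++Y^-+\sum_ac_aQ_aS_{av}Q_a-\sum_ac_aQ_a\tau_a^{(v)} .$$
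The first term obeys the bound by~\eqref{eq:basic}. The last contributes at most $2m\kappa\max|c_a|\le2\kappa\beta$ to the norm.

For $a\ne a'$ we have $S_{av}S_{a'v}=S_{a'v}S_{aa'}$, and hence
$$\av{Q_aS_{av}P_a\psi,\,Q_{a'}S_{a'v}P_{a'}\psi}=\av{Q_{a'}\psi,\,(RS_{a'v}R)(P_aS_{aa'}P_{a'})Q_a\psi}.$$
This has modulus at most $r\kappa\|Q_a\psi\|\|Q_{a'}\psi\|$. By Cauchy--Schwarz, $(\sum_a|c_a|\|Q_a\psi\|)^2\le2\beta^2/\kappa$. Therefore $\|Y^+\psi\|^2\le\beta^2/(m\kappa)+2r\beta^2\le3r\beta^2$.

For $R=I$, the bound on $Y^-$ follows by taking adjoints, as $Y^-$ lowers the number of excitations among the $a$. For $R=P_v$, \eqref{eq:basic} gives $\|Y^-\psi\|\le\kappa\sum_a|c_a|\|Q_a\psi\|\le\beta\sqrt{2\kappa}$.

Finally, $\sum_ac_aQ_aS_{av}Q_a$ commutes with every $Q_a$. So we may assume that $\psi$ has a definite set of at most $2m$ excited registers $a$. For $a\ne a'$ in this set,
$$|\av{Q_aS_{av}\psi,Q_{a'}S_{a'v}\psi}|=|\av{\psi,RS_{a'v}RS_{aa'}\psi}|\le r.$$
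The squared norm is thus at most $(2m+4m^2r)\beta^2/m^2\le Cr\beta^2$.
\end{proof}

\paragraph{The effect of one measurement.}
Consider a step in which $\|\alpha\|,\|\Theta\|_2\le B$ and the probe is $\rho=\rho_{x_i}$. By~\eqref{eq:weights}, the memory weights $(c_a)$ are $B$-bounded and the probe weights $(c_b)$ are $1$-bounded. For Hermitian $F$ define
$$X_F=\tr(\Theta F)+\sum_ac_a\big(F^{(a)}-\tr(\tau_aF)\big).$$
Write $\av H=\av{\psi,H\psi}$ for a unit vector $\psi$. The \emph{effective matrix} $\theta$ is defined by $\tr(\theta F)=\av{X_F}$ for all $F$. It equals $\Theta$ when the memory is fresh. If $\|F\|_2\le1$, splitting $\psi=P_a\psi+Q_a\psi$ gives $|\av{F^{(a)}}-\tr(\tau_aF)|\le2\sqrt\kappa\|Q_a\psi\|+2\|Q_a\psi\|^2$. Summing over $a$,
\begin{equation}\label{eq:damage}
\|\theta-\Theta\|_2\le2B\Big(\sqrt{\av\cN/m}+\av\cN/m\Big).
\end{equation}

\begin{lemma}\label{lem:comm}
Let $\|F\|_2\le1$ and let $\psi$ be a unit vector with at most $m$ excitations. Then $\|A\psi\|\le CB$, and
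\begin{equation}\label{eq:comm}
\|[A,[A,\cN]]\psi\|\le CB^2/m,\qquad\|[A,[A,X_F]]\psi\|\le CB^3/m^2 .
\end{equation}
If moreover the probe is unexcited, then
\begin{equation}\label{eq:fresh}
\|(A-X_\rho)\psi\|\le CB/\sqrt m .
\end{equation}
\end{lemma}

\begin{proof}
The operator $A$ and the double commutators are Hermitian and change $\cN$ by at most $5$. So for the first three claims it suffices to bound their expectations in unit vectors $\psi$ with at most $2m$ excitations.

Let $Y_b=\sum_ac_a(S_{ab}-1/D)$. By~\eqref{eq:weights} and~\eqref{eq:basic}, $P_bY_bP_b=\bar YP_b$ with $\bar Y=s(X_\rho-\tr\Theta/D)$. As $\sum_bc_b=1/s$,
\begin{equation}\label{eq:AX}
A-X_\rho=\sum_bc_b\big(Q_bY_bP_b+P_bY_bQ_b+Q_b(Y_b-\bar Y)Q_b\big).
\end{equation}
By~\eqref{eq:damage}, $X_\rho$ and $\bar Y$ have expectations of modulus at most $CB$ in all the vectors considered. By Lemma~\ref{lem:star},
$$|\av{A-X_\rho}|\le CB\sum_bc_b\big(\sqrt\kappa\|Q_b\psi\|+\|Q_b\psi\|^2\big)\le CB.$$
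This proves the first claim. If the probe is unexcited, only the mutually orthogonal vectors $c_bQ_bY_bP_b\psi$ remain in~\eqref{eq:AX}. Their squared norms sum to at most $CB^2\kappa\sum_bc_b^2\le CB^2/m$, which proves~\eqref{eq:fresh}.

Now let $H=\sum_{a,b}H_{ab}$, where $H_{ab}$ is Hermitian and acts on $a,b$ and their references. Let $H_v$ be the sum of the terms that involve register $v$, and put
$$\Gamma(H)=\sum_v\|H_v\psi\|^2+\sum_{a,b}\|H_{ab}\psi\|^2 .$$
Terms on disjoint registers commute, so for two such operators we have $[H,H']=\sum_v[H_v,H'_v]-\sum_{a,b}[H_{ab},H'_{ab}]$. Hence
\begin{equation}\label{eq:gamma}
|\av{[H,H']}|\le2\sqrt{\Gamma(H)\Gamma(H')} .
\end{equation}
We bound $\Gamma$ for three choices of $H$. In each, $Y$ and $Y^\pm$ are the operators of Lemma~\ref{lem:star} formed from $v$ and the registers on the opposite side (probe or memory).
\begin{itemize}
\item For $H=A$, without its last scalar term, $H_v=c_vY$.
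\item For $H=\mathrm i[A,\cN]$, take $H_{ab}=\mathrm ic_ac_b[S_{ab},Q_a+Q_b]$. Then $H_v=\mathrm ic_v([Y,Q_v]+Y^--Y^+)$.
\item For $H=\mathrm i[A,X_F]$, take $H_{ab}=\mathrm ic_a^2c_b[S_{ab},F^{(a)}]=-\mathrm ic_a^2c_b[S_{ab},F^{(b)}]$. Then $H_v=\pm\mathrm ic_v[Y,F^{(v)}]$, with the memory weights replaced throughout by their squares.
\end{itemize}
Let $\beta=B$ in the first two cases and $\beta=B^2/m$ in the third, so that the memory weights in use are $\beta$-bounded. For $G\in\{Q_v,F^{(v)}\}$ we have $\|G\|\le1$ and $\|G\psi\|\le\sqrt\kappa+\|Q_v\psi\|$. Lemma~\ref{lem:star}, applied to $\psi$ and $G\psi$, gives in all three cases
$$\|H_a\psi\|^2\le Cc_a^2(\kappa+\|Q_a\psi\|^2),\qquad\|H_b\psi\|^2\le C\beta^2c_b^2(\kappa+\|Q_b\psi\|^2).$$
These sum to at most $C\beta^2/m$. Also $\sum_{a,b}\|H_{ab}\|^2\le C\beta^2/(m\kappa)^2\le C\beta^2/m$. So $\Gamma(H)\le C\beta^2/m$, and~\eqref{eq:gamma} yields~\eqref{eq:comm}.
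\end{proof}

To control vectors with many excitations, fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1/2,\infty)$. Put $w(l)=e^{u\chi(l/m)}$, and write $w$ also for the operator $w(\cN)\succeq I$.

\begin{lemma}\label{lem:step}
Let the state $\psi$ before the measurement have an unexcited probe. Let $\av\cdot_z$ and $\theta+\xi$ denote expectations and the effective matrix just after outcome $z$. Then
\begin{align*}
&\E\av w_z\le e^{1/n}\av w, &&\E\av\cN_z\le\av\cN+Cm\mu^2B^{-2}\av w,\\
&\|\E\xi\|_2\le C\mu^2B^{-1}\av w^{1/2}, &&\Var z\le C\ep^2\av w+2\E\|\xi\|_2^2,
\end{align*}
and $\E z=\tr(\theta\rho)$.
\end{lemma}

\begin{proof}
Let $\cD_t(H)=\E\,e^{\mathrm igA}He^{-\mathrm igA}$, where $g$ is a centered Gaussian of variance $2t$. Then $\frac d{dt}\cD_t(H)=-\cD_t([A,[A,H]])$. Put $t_0=1/(8\ep^2)$ and $\cD=\cD_{t_0}$. Gaussian integration in an eigenbasis of $A$ shows that $z$ has mean $\bar z=\av A$ and variance $\ep^2+\|(A-\bar z)\psi\|^2$, and that for Hermitian $H$,
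\begin{equation}\label{eq:pointer}
\E\av H_z=\av{\cD(H)},\qquad\E\big[(z-\bar z)\av H_z\big]=\operatorname{Re}\av{(A-\bar z)\psi,\cD(H)\psi}.
\end{equation}
By~\eqref{eq:AX}, $\bar z=\av{X_\rho}=\tr(\theta\rho)$.

Let $\Pi_l$ project onto $\cN=l$. Then
$$\Pi_{l''}[A,[A,w]]\Pi_l=\sum_{l'}\big(w(l)-2w(l')+w(l'')\big)\Pi_{l''}A\Pi_{l'}A\Pi_l ,$$
where only $|l'-l|,|l''-l'|\le2$ contribute. This vanishes for $l\ge m/2+4$. Since $u\le m$, the values of $w$ on $[l-4,l+4]$ agree up to a constant factor. By Taylor's formula, the coefficient above is $w'(l)(l-2l'+l'')$ up to an error $Cu^2m^{-2}w(l)$. The main terms sum to $w'(l)\Pi_{l''}[A,[A,\cN]]\Pi_l$, and $|w'(l)|\le Cuw(l)/m$. So by Lemma~\ref{lem:comm} each block has norm at most $Cu^2B^2m^{-2}w(l)$. Summing over $|l-l''|\le4$ gives
$$\pm[A,[A,w]]\preceq Cu^2B^2m^{-2}\,w .$$
We have $t_0u^2B^2/m^2\le1/(C_0n)$. Gr\"onwall's inequality now yields $\av{\cD_t(w)}\le e^{1/n}\av w$ for $t\le t_0$, which includes the first claim.

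Next we extend~\eqref{eq:comm} and~\eqref{eq:fresh} to any number of excitations. After subtracting scalars, $A$, $X_F$ and $\cN$ have norms at most $V^2B$, $VB$ and $V$. Also $A-X_\rho=\sum_{a,b}c_ac_b(S_{ab}-\tau_b^{(a)})$ has norm at most $2V^2B$. As $V\ge m$, the norms of the operators in~\eqref{eq:comm} and~\eqref{eq:fresh} exceed the stated bounds by a factor of at most $CV^7$. The component of a unit vector with $\cN>m$ has norm at most $e^{-u/2}\av w^{1/2}\le V^{-7}\av w^{1/2}$. So those bounds hold without the restriction on $\cN$ if they are multiplied by $\av w^{1/2}$. Applying them to $e^{-\mathrm igA}\psi$ and integrating over $g$ and $t\le t_0$, we get
$$\|(\cD(\cN)-\cN)\psi\|\le\frac{Cm\mu^2}{B^2}\av w^{1/2},\qquad\|(\cD(X_F)-X_F)\psi\|\le\frac{C\mu^2}B\av w^{1/2}.$$
These give the claims on $\cN$ and $\E\xi$.

Together with~\eqref{eq:fresh} and~\eqref{eq:par}, they also give $\|(A-\cD(X_\rho))\psi\|\le C\ep\av w^{1/2}$. By~\eqref{eq:pointer},
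\begin{align*}
\Var z-\ep^2&=\E\big[(z-\bar z)\tr(\xi\rho)\big]+\operatorname{Re}\av{(A-\bar z)\psi,(A-\cD(X_\rho))\psi}\\
&\le\sqrt{\Var z}\,\Big(\big(\E\|\xi\|_2^2\big)^{1/2}+C\ep\av w^{1/2}\Big).
\end{align*}
Dividing by $\sqrt{\Var z}\ge\ep$ and squaring proves the bound on the variance.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
For the analysis, halt the algorithm for good as soon as $\|\alpha\|>B$ or $\|\Theta\|_2>B$. All later increments are then zero.

\emph{One epoch.} Condition on the past at the start of an epoch, assume that the algorithm has not halted, and fix a Hermitian matrix $U$. Imagine that the epoch runs for all $T$ steps. Let $\Theta_t,\theta_t$ be the matrices after $t$ steps, and let $1_t$ indicate that the algorithm has not halted by then. We have $\theta_0=\Theta_0$ and
$$\theta_{t+1}=\theta_t+\xi_t+\gamma_t\rho_{x_{i_t}},\qquad\gamma_t=1_t\,\eta(y_{i_t}-z_t).$$
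Discarding the probe and loading a new term do not increase $\av\cN$ or $\av w$. So Lemma~\ref{lem:step} gives $\E\av w\le e$ and $\E\av\cN\le CTm\mu^2/B^2$ throughout the epoch. Inequality~\eqref{eq:damage} also holds at the halting time, since the registers loaded last are unexcited. Using $\av\cN^2\le\av{\cN^2}\le m\av\cN+\av w$ and $B/m\le\mu$, we obtain
\begin{equation}\label{eq:gap}
\E\|\theta_t-\Theta_t\|_2^2\le CT\mu^2\qquad(t\le T).
\end{equation}
Let $\bar\xi_t$ be the mean of $\xi_t$ given the first $t$ steps. By Lemma~\ref{lem:step}, $\E\|\bar\xi_t\|_2^2\le C\mu^4/B^2\le C\mu^2/n$. Now $\theta_T-\Theta_T=\sum_t\xi_t$, and the martingale differences $\xi_t-\bar\xi_t$ are orthogonal. Hence~\eqref{eq:gap} implies
\begin{equation}\label{eq:xi}
\sum_{t<T}\E\|\xi_t\|_2^2=\E\Big\|\sum_{t<T}(\xi_t-\bar\xi_t)\Big\|_2^2+\sum_{t<T}\E\|\bar\xi_t\|_2^2\le CT\mu^2 .
\end{equation}
Put $\ell=\frac1T\sum_{t<T}\E[1_tL(\theta_t)]$. The mean and variance of $z$ in Lemma~\ref{lem:step}, with~\eqref{eq:xi}, give
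\begin{equation}\label{eq:coef}
\sum_{t<T}\E\gamma_t^2\le\eta^2T(\ell+C\ep^2).
\end{equation}
Given the first $t$ steps, the mean of $2\gamma_t\rho_{x_{i_t}}$ is $-1_t\eta\nabla L(\theta_t)$. By convexity of $L$,
\begin{align*}
\E\|\theta_{t+1}-U\|_2^2\le{}&\E\|\theta_t-U\|_2^2+\eta\,\E\big[1_t(L(U)-L(\theta_t))\big]\\
&+2\E\tr\big((\theta_t-U)\bar\xi_t\big)+2\E\|\xi_t\|_2^2+2\E\gamma_t^2 .
\end{align*}
Before halting, $\|\theta_t-U\|_2\le\|\Theta_0-U\|_2+2B+\|\theta_t-\Theta_t\|_2$. By Cauchy--Schwarz, \eqref{eq:gap} and $T\mu^2\le B^2$, the terms containing $\bar\xi_t$ contribute in total at most
$$CT\mu^2\big(1+\|\Theta_0-U\|_2/B\big)\le CT\mu^2+\|\Theta_0-U\|_2^2 .$$
Summing and using $\mu\le\eta\ep$, we find for every $t\le T$ that
\begin{multline}\label{eq:epoch}
\E\|\theta_t-U\|_2^2+\eta\sum_{t'<t}\E[1_{t'}L(\theta_{t'})]\\
\le2\|\Theta_0-U\|_2^2+\eta TL(U)+2\eta^2T\ell+CT\eta^2\ep^2 .
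\end{multline}
In particular, $t=T$ gives
\begin{equation}\label{eq:rec}
(1-2\eta)\ell\le L(U)+\frac{2\|\Theta_0-U\|_2^2}{\eta T}+C\eta\ep^2 .
\end{equation}

\emph{Combining the epochs.} Let $U_j$ be the effective matrix at the actual end of epoch $j$. Let $\ell_j$ be the expectation of $L(U_j)$ times the indicator of not having halted by then. Since the length of the epoch is uniform, $\ell_j$ is the average of $\ell$ over the past, with halted histories counted as zero.

In epoch $0$, take $U$ to be the minimizer in~\eqref{eq:ridge}. It has $L(U)\le\ep^2$ and $\|U\|_2^2\le n\ep^2$, so $\ell_0\le C\ep^2$. In epoch $j\ge1$, take $U=U_{j-1}$. Then~\eqref{eq:gap} for the previous epoch gives $\E\|\Theta_0-U\|_2^2\le CT\mu^2$, and~\eqref{eq:rec} becomes
$$(1-2/u)\,\ell_j\le\ell_{j-1}+C\ep^2/u .$$
As $u\ge4J+4$, we get $\ell_j\le C\ep^2$ for all $j$. The last epoch has $T=1$ and makes no measurement, so $U_J$ equals the classical output $\Theta$.

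It remains to bound the probability of halting. Summing~\eqref{eq:coef} over the epochs gives $\E\|\alpha\|^2\le Cn\ep^2$. In epoch $j$ the list changes by $(\Theta_t-\theta_t)+(\theta_t-U)+(U-\Theta_0)$, where $t$ is its length. By~\eqref{eq:gap} and~\eqref{eq:epoch}, this change has mean squared norm at most $Cn2^{-j}\ep^2$. Minkowski's inequality gives $\E\|\Theta\|_2^2\le Cn\ep^2$ for the final list. So the algorithm halts with probability at most $Cn\ep^2/B^2=C/C_0\le1/4$. By Markov's inequality, the probability that it does not halt and $L(\Theta)>4\ell_J$ is also at most $1/4$.
\end{proof}

\paragraph{Choosing the accuracy.}
The learner does not know $\Delta_\lambda$, but $\Delta_\lambda\le1$ by~\eqref{eq:ridge}. Run the algorithm $\lceil\log_2(3/\delta)\rceil$ times for each $\ep=2^j/\sqrt N$ with $0\le j\le\lceil\frac12\log_2N\rceil$. Except with probability $\delta/3$, some run with $\ep\le2\Delta_\lambda+N^{-1/2}$ satisfies the conclusion of Proposition~\ref{prop}. Call it the \emph{good} run. We select a run by testing each one, with its own $\ep$ and $B$.

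Load two lists afresh with precisions $m_1,m_2$, and measure~\eqref{eq:A} projectively. Decompose the vector $A\bigotimes_v\Omega_v$ according to its set of excited registers. The sets $\{a\}$, $\{b\}$ and $\{a,b\}$ contribute squared norms of at most $c_a^2\kappa\|\Theta'\|_2^2$, $c_b^2\kappa\|\Theta\|_2^2$ and $c_a^2c_b^2$. Thus the outcome has mean $\tr(\Theta\Theta')$ and variance at most
\begin{equation}\label{eq:var}
\frac{\|\alpha\|^2\|\Theta'\|_2^2}{m_1}+\frac{\|\alpha'\|^2\|\Theta\|_2^2}{m_2}+\frac{\|\alpha\|^2\|\alpha'\|^2}{m_1m_2\kappa^2}.
\end{equation}

First reject all runs with $\|\alpha\|>B$. The others have $\|\Theta\|_2^2\le2nB^2$. With $\Theta'=\Theta$ and $m_1=m_2=n$, we estimate $\|\Theta\|_2^2$ with variance at most $5B^4$. Take the median of $\cO(\log(2N/\delta))$ such estimates, and reject the run if it exceeds $6B^2$. Except with probability $\delta/6$, all these medians are within $5B^2$ of the truth. Then the good run survives, and every survivor has $\|\Theta\|_2\le4B$.

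Next we estimate $\err(\Theta)=\frac1N\sum_i|\tr(\Theta\rho_{x_i})-y_i|$ for each survivor. For $0\le l\le J$, let $z_l$ be the outcome with $\Theta'=\rho_{x_i}$, $m_1=2^l$ and $m_2=n2^l$. It costs $\cO(n2^l\kappa/s^2)$ copies. Put $z_{-1}=0$. By~\eqref{eq:var} and $\|\Theta\|_2\le4B$,
\begin{equation}\label{eq:zl}
\E\big(z_l-\tr(\Theta\rho_{x_i})\big)^2\le8B^22^{-l}\qquad(-1\le l\le J).
\end{equation}
Let $e_l=\E|z_l-y_i|$ with $i$ uniform. Then $e_{-1}$ is known and $|e_J-\err(\Theta)|=\cO(\ep)$. Estimate $e_l-e_{l-1}$ by averaging $(J+1)2^{J-l}$ independent samples of $|z_l-y_i|-|z_{l-1}-y_i|$, with the same $i$ in both terms. Each sample has second moment $\cO(B^22^{-l})$. Adding over $l$ estimates $\err(\Theta)$ with mean square error $\cO(B^2/n)=\cO(\ep^2)$, from $\cO((J+1)^2n^2\kappa/s^2)$ copies. Medians of $\cO(\log(2N/\delta))$ repetitions give values $\hat e$ such that, except with probability $\delta/6$, all survivors have $|\hat e-\err(\Theta)|\le C_2\ep$. Here $C_2$ is an absolute constant.

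Output the survivor that minimizes $\hat e+(C_2+1)\ep$. The good run has $\err\le\sqrt L=\cO(\ep)$, so the output satisfies
\begin{equation}\label{eq:sel}
\err(\Theta)+\ep=\cO(\Delta_\lambda+N^{-1/2}).
\end{equation}
The runs and the tests together use at most~\eqref{eq:cost} copies.

\paragraph{Generalization.}
We use the standard Rademacher bound for linear functions of features of norm at most $1$, with a $1$-Lipschitz loss taking values in $[0,2]$~\cite{MRT18}. For fixed $R$, with probability $1-\delta'$, every $\Theta$ with $\|\Theta\|_2\le R$ satisfies
$$\E_x|h_\Theta(x)-f(x)|\le\frac1N\sum_i|h_\Theta(x_i)-y_i|+\frac{2R}{\sqrt N}+\sqrt{\frac{2\log(1/\delta')}N}.$$
Clipping does not increase the error, so the first term is at most $\err(\Theta)$. For each $\ep=2^j/\sqrt N$, apply the bound with $R=4B$ and $\delta'=2^{-j}\delta/6$. Since $n\le2N$ and $\sqrt{j/N}\le\ep$, the last two terms are $\cO(\ep+\sqrt{\log(1/\delta)/N})$. With~\eqref{eq:sel} this proves~\eqref{eq:main}, and the failure probabilities add up to at most $\delta$. Finally, \eqref{eq:zl} holds for any $x$ in place of $x_i$, so clipping $z_J$ estimates $h(x)$ as claimed.
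\hfill$\Box$

\begin{remark}\label{rem:general}
The proof uses only that $|f|\le1$, that $\rho_x$ is Hermitian with unit trace and $\|\rho_x\|_2\le1$, and that~\eqref{eq:noise} is a state. Suppose that we receive copies of $\mathcal E(\rho_x)$, where $\mathcal E$ is an unknown unital channel satisfying $s'\|X\|_2\le\|\mathcal E(X)\|_2\le s\|X\|_2$ for all traceless Hermitian $X$, with $0<s'\le s\le1$. Only $s$ has to be known. The proof then applies to the features $\rho'_x=I/D+\mathcal E(\rho_x-I/D)/s$, whose kernel matrix satisfies $K'\succeq(s'/s)^2K$. It gives~\eqref{eq:main} with $(s/s')\Delta_\lambda$ in place of $\Delta_\lambda$, at cost~\eqref{eq:cost} with $s$ in place of $1-p$. So it is enough to know $1-p$ up to a constant factor. If nothing is known about $p$, the choice $s=1$, $s'=1-p$ recovers the error bound of Theorem~\ref{thm:old} from $\cO(n^2\log^5(2N/\delta))$ copies.
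\end{remark}

\section{Proof of Theorem~\ref{thm:lower}}

Let $s=1-p$ and $q=\lfloor\sqrt n/(400C_*)\rfloor$. For large $n_0$ we have $q\ge1$ and $D\ge\max\{8,2q+2\}$. Choose orthonormal vectors $|0\rangle,|1\rangle,|e_1\rangle,\dots,|e_q\rangle,|e'_1\rangle,\dots,|e'_q\rangle$. Put $I_2=|0\rangle\langle0|+|1\rangle\langle1|$ and $Z=|0\rangle\langle0|-|1\rangle\langle1|$. For each of the $q^2$ \emph{classes} $j=(j_1,j_2)$, put
$$|v_j\rangle=\frac{|e_{j_1}\rangle+|e'_{j_2}\rangle}{\sqrt2},\qquad G_j=|e_{j_1}\rangle\langle e'_{j_2}|+|e'_{j_2}\rangle\langle e_{j_1}| .$$
An input is a uniformly random pair $x=(j,\iota)$ with $\iota\in\{1,\dots,100N\}$. Draw independent uniform signs $\omega_j$ for the classes and $\sigma_x$ for the inputs, and set
$$\rho_x=\frac12|v_j\rangle\langle v_j|+\frac14I_2+\frac{\sigma_x-\omega_j}{16q}Z,\qquad O=Z+\frac1{4q}\sum_j\omega_jG_j .$$
Each $\rho_x$ is a state, $\|O\|=1$ and $\|O\|_2^2\le3$. Since $\langle v_j|G_{j'}|v_j\rangle=\delta_{jj'}$, we have $f(x)=\sigma_x/(8q)$. Taking $\Theta=O$ in~\eqref{eq:ridge} gives $\Delta_\lambda^2\le3/n$. So the right side of~\eqref{eq:main} is at most $4C_*/\sqrt n<1/(80q)$.

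Count $h(x)=0$ as positive. A wrong sign costs at least $1/(8q)$. Hence, for every choice of $\omega$ and $\sigma$, with probability at least $0.9$ the sign of $h$ is wrong on less than a tenth of the inputs. For an independent test point $x=(j,\iota)$, it follows that
\begin{equation}\label{eq:sign}
\Pr[\operatorname{sign}h(x)\ne\sigma_x]\le0.2 .
\end{equation}

Let $M'=100M/q^2$, and truncate the learner so that it gives up and answers arbitrarily instead of requesting more than $M'$ copies from class $j$. The test class is uniform and independent of the training, so this happens with probability at most $0.01$.

With probability at least $0.495$, the point $x$ is not in the training set and $\sigma_x=\omega_j$. Condition on this event, on $x$, on the training points and labels, and on all $\omega_{j'}$ with $j'\ne j$. The sign $\omega_j$ is still uniform. The state $\rho_x$ has no $Z$ component, so neither $\rho_x$ nor the values $\tr(\rho_x\rho_{x_i})$ depend on $\omega_j$. The learner must therefore guess $\omega_j$ from the copies it has measured. Suppose that its truncated output distributions for $\omega_j=\pm1$ were always within total variation distance $0.1$. Then the probability in~\eqref{eq:sign} would be at least $0.495\cdot0.45-0.01>0.2$. So the distance exceeds $0.1$ for some conditioning.

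The training points of class $j$ have at most two distinct states, one for each label. The truncated learner can be simulated from $\lfloor M'\rfloor$ noisy copies of each. Flipping $\omega_j$ keeps the eigenvectors of such a copy and changes two eigenvalues by $s/(8q)$. These eigenvalues are always at least $s/8+(1-s)/D\ge(s+1/D)/16$. The root fidelity between the two versions of a copy is therefore at least $1-\nu$, where
$$\nu=\frac{s^2}{q^2(s+1/D)}.$$
By multiplicativity of the fidelity and the Fuchs--van de Graaf inequality, the total variation distance is at most $\sqrt{4M'\nu}$. Thus $M=\Omega(q^4(s+1/D)/s^2)$, which is the first claim.

Now suppose that the learner only makes SWAP-tests on fresh pairs. All overlaps of noisy states lie in $[0,1/2]$, so each test accepts with probability in $[1/2,3/4]$. The sign $\omega_j$ enters an overlap only through the product of the two $Z$ coefficients. Flipping it changes the acceptance probability by $\cO(s^2/q^2)$, and only for the at most $M'$ tests that involve class $j$. By the chain rule, the relative entropy between the two records is $\cO(M's^4/q^4)$. Pinsker's inequality gives $M=\Omega(q^6/s^4)$, which is the second claim.
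\hfill$\Box$

\end{document}
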